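# DEGREES OF FREEDOM OF THE LOCAL PARTIAL LIKELIHOOD SMOOTH

Claude

*Autonomous unpublished manuscript*

## Abstract

The local likelihood estimate of a log relative risk (Tibshirani (1984)) fits Cox's model in moving windows of $k$ of the $n$ observations and integrates the fitted slopes. In the original simulations it used more degrees of freedom than predicted by the formula $\operatorname{trace}(P)\approx n/k$, which works for other models. We explain the discrepancy. Throughout, the covariate is equally spaced, censoring does not depend on it, follow-up ends at a fixed time that is reached with positive probability, and $k$ grows at least as a power of $n$.

Suppose the covariate has no effect and $n^{1/3}\ll k\ll n$. Then the decrease in $-2\log$ partial likelihood is asymptotically $\frac95\,n/k$, plus a normal term of order $(n/k)^{1/2}$, minus an independent Cramér–von Mises term of order $n^2/k^3$. A Wilks theorem therefore holds exactly when $k\gg n^{3/5}$. For $k\ll n^{1/2}$ the smooth fits its own data worse than the null model does.

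The last term comes from a Brownian motion that builds up as the slopes are integrated. For a smooth risk function and $k\ll n^{2/3}$ we find the limit law of the curve, and show that it is consistent exactly when $k\gg n^{1/3}$.

Finally, for spans of order $n^{4/5}$ the correct Akaike penalty is $3\operatorname{trace}(P)$. Unless the leading bias is constant, the penalty $2\operatorname{trace}(P)$ aims at a span that is too small by the factor $6^{-1/5}$.

# Chapter 1. Introduction

Table 1.1 comes from a simulation in Tibshirani (1984, Section 6.5). Responses unrelated to the covariate were smoothed by local likelihood, and the mean decrease $\Delta$ in $-2\log$ likelihood was recorded. This mean measures the number of parameters spent by the smooth. The first row is the prediction from the running lines matrix $P$.

**Table 1.1. Mean decrease in $-2\log$ likelihood, $n=100$**

| Span $k/n$ | .3 | .4 | .5 | .6 | .7 |
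|---|---|---|---|---|---|
| $\operatorname{trace}(P)-1$ | 4.09 | 3.32 | 2.65 | 2.34 | 2.16 |
| Logistic model | 4.34 | 3.40 | 2.72 | 2.28 | 2.17 |
| Cox model, uncensored | 5.58 | 4.24 | 3.63 | 3.12 | 2.71 |
| Cox model, 40% censored | 5.36 | 4.16 | 3.62 | 3.13 | 2.73 |
| $9n/(5k)$, added here | 6.00 | 4.50 | 3.60 | 3.00 | 2.57 |

The logistic model follows the prediction and the Cox model does not. Tibshirani attributed a gap of one to the missing intercept, recommended simulation for testing, and expected the error to cancel when two spans are compared. We ask how many parameters the Cox smooth really uses.

The answer depends on a step that is peculiar to this smooth. A local partial likelihood has no intercept, so the curve is assembled by integrating local slopes. This has two effects.

The first concerns the part of each slope that is linear in the data. It telescopes on integration, and the rectangular window becomes the parabolic kernel
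$$K(u)=6\left(\tfrac14-u^2\right)_+ .\tag{1.1}$$
The count $2K(0)-\int K^2$ equals $1$ for the rectangle and $3-\frac65=\frac95$ for the parabola. This gives the last row of the table. The simulation, with its normal covariates, lies outside our assumptions, so the agreement is only an indication.

The second effect is that the quadratic part does *not* telescope. Each stretch of $k$ observations leaves behind an error of order $1/k$, and these errors add up to a Brownian motion of size $(n/k^3)^{1/2}$. We call it the *drift*. It produces three thresholds, each necessary and sufficient within the range of spans covered by the theorem cited.

| Property | Condition | Source |
|---|---|---|
| The curve is consistent | $k\gg n^{1/3}$ | Theorem 1 |
| $\Delta/\operatorname{trace}(P)\to 9/5$ under the null | $k\gg n^{1/2}$ | Theorem 2 |
| $\Delta$ is asymptotically normal under the null | $k\gg n^{3/5}$ | Theorem 2 |

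The method was published by Tibshirani and Hastie (1987). Fan, Gijbels and King (1997) obtained the limit law of a single local slope. Chen and Zhou (2007) pointed out that this leaves the integrated curve untreated. They, and later Chen, Guo, Sun and Wang (2010), analysed estimators that avoid the integration.

Several of our ingredients are familiar. The count $\operatorname{trace}(2S-S^tS)$ for a linear smoother $S$ is discussed by Buja, Hastie and Tibshirani (1989). Wilks theorems for kernel smoothers, with constants formed from $2K-K*K$, are due to Fan, Zhang and Zhang (2001). The link between least squares slopes and parabolic weights is known in kernel theory (see Müller (1984)). The orders $1/k$ and $n/k^3$ also occur in Chen's (2023) study of independent paired comparisons between neighbors on a line. To our knowledge, the drift of the Cox smooth and its effect on the likelihood have not been described.

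Chapter 2 reviews the smooth and lists the assumptions. Chapter 3 gives the asymptotic theory of the curve. Chapter 4 treats degrees of freedom and span selection.

# Chapter 2. The Relative Risk Smooth: A Description

## 2.1. A Review of the Procedure.

We observe times $Y_j$ and failure indicators $\delta_j$ at covariate values $x_j$. Put $I_j(t)=1\{Y_j\ge t\}$. Cox's (1972) partial likelihood for a log relative risk $s$ is
$$PL(s)=\prod_{l:\,\delta_l=1}\frac{e^{s(x_l)}}{\sum_j I_j(Y_l)e^{s(x_j)}}.$$

Let $k$ be odd and let $N_i=\{1\le j\le n:|j-i|\le (k-1)/2\}$. A window is *full* if it has $k$ members. The slope $\hat\beta_i$ maximizes the partial likelihood of the line $\beta x$ computed from the observations in $N_i$. The curve $\hat s$ is the trapezoidal integral of these slopes, with $\hat s(x_1)=0$ and linear interpolation between design points.

## 2.2. Assumptions and Notation.

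We assume the following throughout.

**(A1)** $x_j=j/n$.

**(A2)** The lifetimes are independent with hazards $\lambda_0(t)e^{s(x_j)}$, where $s\in C^3[0,1]$.

**(A3)** The censoring times are i.i.d. and independent of the lifetimes. They are at most $\tau$, and equal $\tau$ with positive probability. The cumulative baseline hazard satisfies $0<\Lambda_0(\tau)<\infty$.

**(A4)** $n^\eta\le k\le n$ for some $\eta>0$. If $s$ is not constant, then also $k=O(n^{4/5})$.

The bound on follow-up is the one used by Tsiatis (1981). Write
$$h=k/n,\qquad m=n/k,\qquad \sigma^2=n^2/k^3,\qquad \hat\gamma_i=h\hat\beta_i .$$
Then
$$\hat s(x_j)=(J\hat\gamma)_j,\qquad\text{where}\quad (Ja)_j=\frac1k\sum_{i=2}^j\frac{a_i+a_{i-1}}2 .\tag{2.1}$$

A local maximum can fail to exist. We therefore maximize over $|\gamma|\le1$, and put $\hat\gamma_i=0$ if the local likelihood is flat. Section 3.2 shows that, with probability tending to one, this convention affects no window.

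The running lines matrix has $P_{ii}=1/k$ for full windows and $P_{ii}=O(1/k)$ otherwise. Hence $\operatorname{trace}(P)=m+O(1)$.

Let $\pi(t|x)=\Pr(Y\ge t\,|\,x)$, which is bounded away from zero for $t\le\tau$. Put
$$f(t|x)=\pi(t|x)e^{s(x)},\qquad p(x)=\Pr(\delta=1\,|\,x)=\int_0^\tau f(t|x)\,d\Lambda_0(t).$$
The residuals $M_j=\delta_j-e^{s(x_j)}\Lambda_0(Y_j)$ are independent and bounded, with mean $0$ and variance $p(x_j)$.

## 2.3. Some Standard Facts.

We write $X=O_*(a)$ if $\|X\|_q\le C_q\,a$ for every finite $q$, uniformly in all indices. We use four facts.

**(F1)** For bounded constants $c_j$, a sum over $r$ observations satisfies $\sup_t|\sum c_j\{I_j(t)-EI_j(t)\}|=O_*(r^{1/2})$. This follows from symmetrization and Lévy's inequality.

**(F2)** A sum of $r$ independent bounded centered variables is $O_*(r^{1/2})$. Call a function of two observations *degenerate* if it is centered in each argument separately. A sum of bounded degenerate functions over the pairs from $r$ observations is $O_*(r)$. Both bounds follow from Burkholder's inequality.

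**(F3)** Consider $r$ centered variables with bounded fourth moments and a fixed range of dependence. Their sum has $L^4$ norm $O(r^{1/2})$. Divided by $r^{1/2}$, it is asymptotically normal whenever its variance converges (Berk (1973)). We apply this to sums over blocks of $k$ consecutive indices.

**(F4)** Let $\hat\Lambda$ be Breslow's estimate, computed with the true $s$. Then $n^{1/2}(\hat\Lambda-\Lambda_0)$ converges weakly on $[0,\tau]$ to a continuous process. This follows from the martingale central limit theorem, as in Andersen and Gill (1982).

# Chapter 3. Asymptotic Theory for the Curve

## 3.1. Introduction.

Tibshirani (1984, Section 5.4) conjectured that $\hat s$ is asymptotically normal at rate $k^{1/2}$ when the window width is $o(k^{-1/2})$. In our design this condition reads $k=o(n^{2/3})$. We show that the conjectured rate also requires $k$ to be at least of order $n^{1/2}$.

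For an observation at $x$, let $H=e^{s(x)}\Lambda_0(Y)$ and $p=p(x)$. Define
$$v(x)=\frac{12}{5p^2}\left\{e^{s(x)}\Lambda_0(\tau)-p+\frac{8}{7p}\Big(\frac{EH^3}{6}-\operatorname{Var}H\Big)+\frac{19}{21p^2}\Big(p\operatorname{Var}H-\frac{(EH^2)^2}{4}\Big)\right\}.\tag{3.1}$$

**Theorem 1.** *Assume (A1)–(A4) and $k=o(n^{2/3})$. The function $v$ is strictly positive, and the following hold.*

*(a) For fixed $0<x'<x<1$, the error of $\hat s(x)-\hat s(x')$ as an estimate of $s(x)-s(x')$, divided by the square root of*
$$\frac{6}{5k}\Big(\frac1{p(x)}+\frac1{p(x')}\Big)+\frac n{k^3}\int_{x'}^x v(z)\,dz,\tag{3.2}$$
*converges in law to $\mathcal N(0,1)$.*

*(b) If $k\le n^{1/2-\eta'}$ for some $\eta'>0$, then in $C[0,1]$*
$$(k^3/n)^{1/2}\{\hat s(\cdot)-s(\cdot)+s(0)\}\ \Rightarrow\ \int_0^{\,\cdot} v^{1/2}\,dB,$$
*where $B$ is a standard Brownian motion.*

*(c) $\sup_x|\hat s(x)-s(x)+s(0)|\to0$ in probability if and only if $k^3/n\to\infty$.*

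We expand one slope to second order and then integrate the terms separately.

## 3.2. A Single Window.

Fix $i$ and let Ave denote the average over $N_i$. Put $u_j=(j-\bar\jmath)/k$, where $\bar\jmath$ is the mean index of the window, and $\mu=\operatorname{Ave}u^2$. Then $\operatorname{Ave}u=\operatorname{Ave}u^3=0$ and $\mu$ is bounded away from zero. In a full window, $\mu=1/12+O(k^{-2})$.

Define $L_i$ and $R_i$ by
$$L_i=\mu^{-1}\operatorname{Ave}\{u_jM_j/p(x_j)\},\qquad \hat\gamma_i=E\hat\gamma_i+L_i+R_i .\tag{3.3}$$
Thus $L_i$ is a least squares slope, and $R_i$ is a centered function of the observations in $N_i$. Also put
$$b(x)=\int_0^x\Big(\frac{s'''}{40}+\frac{s''p'}{30p}\Big).$$

**Lemma 1.**

*(a) $R_i=Q_i+O_*(k^{-3/2}+hk^{-1/2})$, where $Q_i=O_*(1/k)$ is the degenerate part of (3.7) below.*

*(b) If $s$ is constant, the term $hk^{-1/2}$ is absent and $E\hat\gamma_i=0$.*

*(c) If $k=o(n^{2/3})$, then $E\hat\gamma_i=hs'(x_i)+O(h^2+h/k)$.*

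*(d) If $k\asymp n^{4/5}$, then $E\hat\gamma_i=hs'(x_i)+O(h^2)$. Uniformly over full windows, $E\hat\gamma_i=hs'(x_i)+h^3b'(x_i)+o(h^3)$.*

*Proof.* Call the law of an observation at $x_i$ the *reference law*. Let $\pi$, $p$ and $\Lambda=e^{s(x_i)}\Lambda_0$ refer to it, and set
$$M^\circ_j(t)=\delta_j1\{Y_j\le t\}-\Lambda(Y_j\wedge t),\qquad M_j^\circ=M_j^\circ(\tau),$$
$$D_j=\Lambda(Y_j)-p,\qquad G_{jl}=\int\Big(\frac{I_j}{\pi}-1\Big)dM_l^\circ .$$
These variables are bounded. Under the reference law $M_j^\circ$ and $D_j$ are centered, and $G_{jl}$ is degenerate for $j\ne l$. Each true law in the window has density $1+O(h)$ relative to the reference law.

Put $\epsilon=k^{-1/2}+h$. When $s$ is constant the true and reference laws agree, and $h$ may be dropped from every error bound below.

*The expansion.* By (F1),
$$\sup_t|\operatorname{Ave}\,u^r\{I(t)-\pi(t)\}|=O_*(\epsilon),\qquad r=0,1,2,3.$$
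So, uniformly in $t$, the values of $u$ in the risk set have mean $\bar u(t)=O_*(\epsilon)$, variance $\mu+O_*(\epsilon)$ and third cumulant $O_*(\epsilon)$.

The process $\bar M(t)=\operatorname{Ave}M^\circ(t)$ is a martingale with quadratic variation $O(1/k)$, plus a process of total variation $O(h)$. By Burkholder's inequality, a predictable integrand whose supremum is $O_*(a)$ has integral $O_*(a\epsilon)$ against $d\bar M$.

Let $U(\gamma)$ be the local score divided by $|N_i|$. The averaged counting process has increments $\operatorname{Ave}I(t)\,d\Lambda+d\bar M$. Substituting this gives
$$U(0)=\operatorname{Ave}(uM^\circ)-\int\bar u\,d\bar M=\operatorname{Ave}(uM^\circ)-\int\operatorname{Ave}\{u(I/\pi-1)\}\,d\bar M+O_*(\epsilon^3),\tag{3.4}$$
$$\begin{aligned}-U'(0)&=\mu\operatorname{Ave}\delta+\operatorname{Ave}\{(u^2-\mu)D\}+O_*(\epsilon^2)\\&=\mu p+\operatorname{Ave}(\mu M^\circ+u^2D)+O_*(\epsilon^2).\end{aligned}\tag{3.5}$$
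Moreover $U''(0)=O_*(\epsilon)$, the function $U'''$ is bounded, and $|U''|\le|U'|$ because $u$ has range at most one.

Outside an event whose probability is smaller than every power of $1/k$, it follows that $-U'$ is bounded below on $[-1,1]$ and that $U$ has a root inside this interval. By (A4) this holds in all windows at once with probability tending to one. Hence $\hat\gamma_i=O_*(\epsilon)$, and Taylor's formula yields
$$\hat\gamma_i=L^\circ+Q^\circ+R^\circ,\qquad L^\circ=\frac{\operatorname{Ave}(uM^\circ)}{\mu p},\qquad R^\circ=O_*(\epsilon^3),\tag{3.6}$$
$$Q^\circ=-\frac1{\mu p|N_i|^2}\sum_{j,l\in N_i}u_j\Big\{G_{jl}+\frac{M_j^\circ M_l^\circ}{p}+\frac{u_l^2M_j^\circ D_l}{\mu p}\Big\}.\tag{3.7}$$

*Part (a).* Since $M_j^\circ/p-M_j/p(x_j)=O(h)$, we have $L^\circ-EL^\circ=L_i+O_*(hk^{-1/2})$.

Under the true laws, each off-diagonal summand of (3.7) has mean $O(h^2)$, and conditional mean $O(h)$ given either observation. Let $Q_i$ collect the degenerate parts in the Hoeffding decompositions of these summands. Under the reference law the diagonal summands have means that are odd in $u_j$, so these means add to zero. By (F2),
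$$Q^\circ-EQ^\circ=Q_i+O_*(k^{-3/2}+hk^{-1/2}),\qquad EQ^\circ=O(h^2+h/k).$$
Finally, (A4) gives $h^3=O(hk^{-1/2})$ when $s$ is not constant, so $R^\circ$ is absorbed in the same error.

*Parts (b) and (c).* Let $E_0$ denote expectation when the whole window follows the reference law. Reversing the order of the observations changes the signs of $\hat\gamma_i$, $L^\circ$ and $Q^\circ$. Thus $E_0\hat\gamma_i=E_0R^\circ=0$, which proves (b).

If $kh^2\to0$, the likelihood ratio $\ell$ of the window satisfies
$$E_0(\ell-1)^2=\{1+O(h^2)\}^{|N_i|}-1=O(kh^2).$$
Therefore $ER^\circ=E_0\{R^\circ(\ell-1)\}=O(k^{-3/2}\cdot k^{1/2}h)=O(h/k)$. Also $EM_j^\circ=p(x_j)\{1-e^{s(x_i)-s(x_j)}\}$, so $EL^\circ=hs'(x_i)+O(h^2)$. This proves (c).

*Part (d).* Now $k^{-1/2}\asymp h^2$. The first claim follows from (3.6) and the means just found.

For a full window put $\gamma_0=hs'(x_i)$ and
$$r_j=s(x_j)-s(x_i)-\gamma_0u_j=\tfrac12h^2s''u_j^2+\tfrac16h^3s'''u_j^3+o(h^3).$$
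Then $U(\gamma_0)$ is the sum of a centered martingale term, which is $O_*(k^{-1/2})$, and
$$\int\operatorname{Ave}\big\{(u-\tilde u(t))\,I(t)\,e^{s(x_i)+\gamma_0u}\,(e^{r}-1)\big\}\,d\Lambda_0(t).$$
Here $\tilde u(t)$ is the mean of $u$ over the risk set, with weights $e^{\gamma_0u}$.

Replacing each $I_j$ by its expectation changes this integral by $O_*(h^2k^{-1/2})$. The weights then become $f+hu\,\partial_xf+O(h^2)$, and $\tilde u$ becomes $h\,\partial_xf/(12f)+O(h^2)$. Since $\operatorname{Ave}u^4\to1/80$ and $\frac1{80}-\frac1{144}=\frac1{180}$,
$$EU(\gamma_0)=h^3\Big(\frac{s''p'}{360}+\frac{s'''p}{480}\Big)+o(h^3).$$

Both $U(\gamma_0)$ and $\hat\gamma_i-\gamma_0$ are $O_*(k^{-1/2})$. Between $\gamma_0$ and $\hat\gamma_i$, (3.5) and the bounds on $U''$ and $U'''$ place $-U'$ within $O_*(k^{-1/2})$ of a constant equal to $p/12+O(h)$. So
$$E\hat\gamma_i-\gamma_0=\frac{EU(\gamma_0)}{p/12+O(h)}+O(1/k).$$
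As $1/k=O(h^4)$, this proves (d). ∎

## 3.3. The Linear Part.

The vector $JL$ is a fixed matrix applied to the vector $(M_l/p(x_l))$.

Suppose $k\le l\le n-k+1$. Then every window containing $l$ is full, and gives it a weight proportional to $l-i$. These weights sum to zero over $i$. Their partial sums are Riemann sums for $\int_d^{1/2}12u\,du=K(d)$, with $d=(l-j)/k$.

If $l<k$, the $l$th column is constant once the windows have passed $l$. Subtract from each such column its last entry, and call the resulting matrix $S$. Then
$$S_{jl}=O(1/k),\qquad S_{jl}=0\ \text{ for }|j-l|\ge k,$$
$$S_{jl}=\frac1kK\Big(\frac{j-l}k\Big)+O(k^{-2})\ \text{ for }k\le l\le n-k+1.\tag{3.8}$$

By (2.1) and (3.3) we have the exact decomposition
$$\hat s(x_j)-s(x_j)+s(x_1)=\alpha_j+(\xi_j-\xi_1)+\zeta_j,\tag{3.9}$$
where
$$\alpha_j=(JE\hat\gamma)_j-s(x_j)+s(x_1),\qquad \xi_j=\sum_lS_{jl}\frac{M_l}{p(x_l)},\qquad \zeta=JR .$$
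These are the bias, a kernel average of the residuals, and the drift.

By (F2), $\xi_j=O_*(k^{-1/2})$. A union bound gives $\max_j|\xi_j|=O_p(n^{\varepsilon}k^{-1/2})$ for every $\varepsilon>0$.

## 3.4. The Drift.

Let $\rho=1/k$ if $s$ is constant, and $\rho=1/k+hk^{-1/2}$ otherwise. Then $R_i=O_*(\rho)$. We regard $\zeta$ as a function on $[0,1]$ by interpolation.

**Lemma 2.** *The process $\zeta/(\rho\sqrt m)$ is tight in $C[0,1]$. Suppose further that $m\to\infty$, and that either $s$ is constant or $k=o(n^{2/3})$. Then*
$$(k^3/n)^{1/2}\zeta\Rightarrow\int_0^{\,\cdot} v^{1/2}dB,$$
*and $v>0$.*

*Proof.* We have $\|\zeta_j-\zeta_l\|_4\le C\rho(|j-l|/k)^{1/2}$. For $|j-l|\le k$ this is the triangle inequality, and otherwise it is (F3). Kolmogorov's criterion gives tightness.

Under the further conditions, $R_i-Q_i$ is centered, depends only on $N_i$, and has $L^4$ norm $o(1/k)$. The same bound therefore lets us replace $\zeta$ by $JQ$. Increments over disjoint intervals are independent, apart from a bounded number of blocks. By (F3) it remains to find the variance of $(JQ)(x)$.

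Group $(JQ)(x)$ by unordered pairs $\{j,l\}$. Terms belonging to distinct pairs are orthogonal, and each is $O(k^{-2})$. The $O(k^2)$ pairs within $2k$ of either end of the range contribute variance $O(k^{-2})=o(n/k^3)$.

For any other pair let $d=(j-l)/k\in(0,1)$. As the window passes over the pair, $u_j=w+d/2$ and $u_l=w-d/2$, with $|w|\le(1-d)/2$. Now
$$\int u_j\,dw=a(d),\qquad \int12u_ju_l^2\,dw=a(d)q(d),$$
where
$$a(d)=\tfrac12d(1-d),\qquad q(d)=2d^2+2d-1 .$$
Both integrals change sign when $j$ and $l$ are exchanged. So the symmetric term $M_j^\circ M_l^\circ$ of (3.7) cancels, and the pair contributes
$$-\frac{12\,a(d)}{pk^2}\Big\{\Gamma+\frac{q(d)}p\,\Omega\Big\}+o(k^{-2}),\tag{3.10}$$
$$\Gamma=G_{jl}-G_{lj},\qquad\Omega=M_j^\circ D_l-M_l^\circ D_j .$$
Here the reference law may be taken at $x_j$. The error is uniform: changing the reference point and taking degenerate parts each cost $O(hk^{-2})$, and the Riemann sums cost $O(k^{-3})$.

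We compute the moments under the reference law, omitting the superscript. We have
$$E\{M\,|\,Y\ge t\}=-\Lambda(t),\qquad E\{M\,dM(t)\}=\pi\,d\Lambda,$$
$$E\{D\,dM(t)\}=-\Big(\int_t^\tau\pi\,d\Lambda\Big)d\Lambda(t),\qquad EH^r=r\int\Lambda^{r-1}\pi\,d\Lambda .$$
It follows that
$$E(G_{jl}M_jD_l)=EH^3/6,\qquad E(G_{jl}D_jM_l)=\operatorname{Var}H,\qquad E(MD)=-EH^2/2 .$$
Also $G_{jl}$ and $G_{lj}$ are integrals against orthogonal martingales, and each has variance $\int(1-\pi)\,d\Lambda=\Lambda(\tau)-p$. Hence
$$E\Gamma^2=2\{\Lambda(\tau)-p\},\qquad E\Gamma\Omega=2\Big(\frac{EH^3}6-\operatorname{Var}H\Big),\qquad E\Omega^2=2\Big(p\operatorname{Var}H-\frac{(EH^2)^2}4\Big).$$

On $[0,1]$ the integrals of $a^2$, $a^2q$ and $a^2q^2$ are $\frac1{120}$ times $1$, $\frac47$ and $\frac{19}{21}$. Comparison with (3.1) gives
$$\frac{144}{p^2}\int_0^1a(d)^2\,E\{\Gamma+q(d)\Omega/p\}^2\,dd=v(x_j).$$
Summing over the pairs, the variance of $(JQ)(x)$ is $(n/k^3)\{\int_0^xv+o(1)\}$.

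Since $q$ is not constant, $v=0$ would force $\Gamma=0$ almost surely. This is impossible, because $\int(1-\pi)\,d\Lambda>0$. ∎

## 3.5. Proof of Theorem 1.

By Lemma 1(c), $\max|\alpha_j|=O(h+1/k)=o(k^{-1/2})$.

By (3.8) and $\int K^2=6/5$, the variable $k^{1/2}\xi(x)$ is asymptotically normal with variance $6/(5p(x))$. The same holds at $x'$. Remove from $\zeta(x)-\zeta(x')$ the $O(k)$ terms that share observations with $\xi(x)$ or $\xi(x')$. This changes it by $O_p(1/k)$ and makes the three variables independent. Lemma 2 and (3.9) now give (a).

Part (b) and the sufficiency in (c) follow from (3.9), Lemma 2 and the bound on $\max|\xi_j|$. If $k^3/n$ is bounded along a subsequence, then (3.2) stays away from zero there, and (a) excludes consistency. ∎

# Chapter 4. Degrees of Freedom and AIC

## 4.1. Introduction.

We now insert the smooth into the overall partial likelihood. Put
$$\Delta=2\{\log PL(\hat s)-\log PL(0)\}.$$
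A tilde will denote subtraction of the mean from a vector, or from each column of a matrix. Thus $\tilde S$ is the linear smoother that computes the running lines slopes, integrates them, and centers the result. Like $P$, it depends only on the design and the span. Let
$$\kappa=\int(2K-K*K)^2\approx1.702,\qquad V=\int_0^1\Big(B(x)-\int_0^1B\Big)^2dx .$$
The variable $V$ has the Cramér–von Mises limit law, with mean $1/6$.

**Theorem 2.** *Assume (A1)–(A4), $s\equiv0$ and $k^3/n\to\infty$.*

*(a) If $k/n^{3/5}\to\infty$, which includes spans proportional to $n$, then*
$$\Delta=p^{-1}M^t(2\tilde S-\tilde S^t\tilde S)M+o_p(\sqrt m).$$
*The quadratic form has expectation $\operatorname{trace}(2\tilde S-\tilde S^t\tilde S)$.*

*(b) If $k/n\to0$, then*
$$\Delta=\frac95\,\frac nk+\Big(2\kappa\,\frac nk\Big)^{1/2}Z_n-pv\,\frac{n^2}{k^3}\,V_n,\tag{4.1}$$
*where $(Z_n,V_n)\Rightarrow(Z,V)$, and $Z$ is standard normal and independent of $V$.*

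*(c) Consequently, when $k/n\to0$:*

- *$(\Delta-\frac95m)/(2\kappa m)^{1/2}\Rightarrow\mathcal N(0,1)$ if and only if $k/n^{3/5}\to\infty$;*
- *$\Delta/\operatorname{trace}(P)\to9/5$ in probability if and only if $k/n^{1/2}\to\infty$;*
- *$\Pr(\Delta<0)\to1$ if $k/n^{1/2}\to0$.*

For span selection we measure an error vector $e$ by the information of the partial likelihood:
$$\mathcal L_n(e)=\int_0^\tau\min_{z}\sum_jf(t|x_j)(e_j-z)^2\,d\Lambda_0(t).$$
This is the quadratic counterpart of the Kullback–Leibler loss that AIC is meant to estimate. Put $\mathcal B=\lim n^{-1}\mathcal L_n(b)$. It is positive unless $b$ is constant, that is, unless $s''p^{4/3}$ is constant.

**Theorem 3.** *Assume (A1)–(A3) and $k/n^{4/5}\to c\in(0,\infty)$. Then*
$$\mathcal L_n(\hat s-s)=n^{1/5}\Big\{\mathcal Bc^4+\frac6{5c}+o_p(1)\Big\},\tag{4.2}$$
*and for every fixed $\lambda$,*
$$-2\log PL(\hat s)+\lambda\operatorname{trace}(P)=-2\log PL(s)+n^{1/5}\Big\{\mathcal Bc^4+\frac{\lambda-9/5}{c}+o_p(1)\Big\}.\tag{4.3}$$

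The two limiting curves agree only for $\lambda=3$. If $\mathcal B>0$, the minimizer of the second curve for $\lambda=2$ is $6^{-1/5}\approx0.70$ times the minimizer of the first.

## 4.2. The Overall Partial Likelihood.

The error of $\hat s$ depends on the data, so we need an expansion that holds for all slowly varying vectors at once. Put
$$|||e|||^2=\sum_je_j^2+k^2\sum_j(e_{j+1}-e_j)^2,\qquad\theta=n^{1/20}k^{-1/2}.$$

**Lemma 3.** *Let $k\ge n^{1/3}$, and let $e$ be any random vector with $\max|e_j|\to0$ in probability. Then*
$$2\log\frac{PL(s+e)}{PL(s)}=2\sum_je_jM_j-\mathcal L_n(e)+O_p(|||e|||)+O_p\big\{(\theta+\max|e_j|)\,|||e|||^2\big\}.$$
*If $s\equiv0$ and $\sum e_j=0$, the term $O_p(|||e|||)$ can be replaced by $o_p(|||e|||)$.*

*Proof.* Put $g=\hat\Lambda-\Lambda_0$ and
$$T_r(t)=\sum_je_j^r\,e^{s(x_j)}I_j(t),\qquad T_r^*(t)=\sum_je_j^r\,f(t|x_j).$$
The first derivative of $\log PL$ at $s$ in the direction $e$ is
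$$\sum_je_jM_j-\sum_je_je^{s(x_j)}g(Y_j).\tag{4.4}$$
Minus the second derivative is
$$\int(T_2-T_1^2/T_0)\,d\hat\Lambda .\tag{4.5}$$
Along the whole segment from $s$ to $s+e$, the third derivative is at most $2\max|e_j|$ times the second in absolute value. So the Taylor remainder is $O_p(\max|e_j|)$ times (4.5).

By (F1) and a union bound, with probability tending to one,
$$\Big|\sum_{j\in A}\{e^{s(x_j)}I_j(t)-f(t|x_j)\}\Big|\le\theta k$$
for all $t$ and all intervals $A$ of at most $k$ indices. Sum by parts within blocks whose lengths lie between $k/2$ and $k$. For every vector $a$ this gives
$$\sup_t\Big|\sum_ja_j\{e^{s(x_j)}I_j(t)-f(t|x_j)\}\Big|\le C\theta\Big(\sum|a_j|+k\sum|a_{j+1}-a_j|\Big).$$
Taking $a_j=e_j^r$ and using the Cauchy–Schwarz inequality, we get
$$\sup_t|T_r-T_r^*|\le C\theta\,n^{1-r/2}\,|||e|||^r,\qquad r=0,1,2.\tag{4.6}$$

Since $T_0^*/n$ is bounded below, replacing each $T_r$ by $T_r^*$ in (4.5) costs $O_p(\theta|||e|||^2)$. Each $f(\cdot|x_j)$ is bounded and monotone, so the new integrand has supremum and total variation $O(\sum e_j^2)$. By (F4) and integration by parts, replacing $\hat\Lambda$ by $\Lambda_0$ costs $O_p(n^{-1/2}\sum e_j^2)$. The result is $\mathcal L_n(e)$, which is itself $O(\sum e_j^2)$.

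The second sum in (4.4) is $O_p(n^{-1/2}\sum|e_j|)=O_p(|||e|||)$. This proves the first claim.

For the second claim fix $\varepsilon>0$. By (F4), with probability at least $1-\varepsilon$ for large $n$, the function $n^{1/2}g$ is uniformly within $\varepsilon$ of a step function with a fixed finite grid and values $O_p(1)$. The approximation error contributes at most $\varepsilon|||e|||$ to (4.4). The step function contributes a finite combination of values of $n^{-1/2}T_1$. Now $T_1^*=0$, so (4.6) shows that this is $O_p(\theta|||e|||)$. ∎

## 4.3. The Cross-Product Terms.

The drift can be large, but it is nearly orthogonal to the residuals and to their kernel average.

**Lemma 4.** *If $a_j=M_j$ for all $j$, or $a_j=\xi_j$ for all $j$, then*
$$\sum_ja_j\zeta_j=O_p(n\rho k^{-1/2}).$$

*Proof.* In both cases $a_j$ is centered and depends only on observations within $k$ of $j$. By (3.8), its sum over any interval $A$ has $L^2$ norm $O(|A|^{1/2})$.

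Put $\bar R_i=(R_i+R_{i-1})/2$, which is also centered and depends only on observations within $k$ of $i$. Then
$$\sum_ja_j\zeta_j=\frac1k\sum_i\bar R_i\sum_{i\le j\le i+2k}a_j+\frac1k\sum_i\bar R_iA_i,\qquad A_i=\sum_{j>i+2k}a_j .$$
By the Cauchy–Schwarz inequality, the first term has mean absolute value $O(k^{-1}\cdot n\cdot\rho k^{1/2})$.

In the second term, $\bar R_i$ is independent of $A_i$, so $E(\bar R_iA_i)^2=O(\rho^2n)$. If $i'>i+2k$, then $\bar R_i$ is independent of $(A_i,\bar R_{i'},A_{i'})$, so the summands $i$ and $i'$ are orthogonal. The second moment of this term is therefore $O(k^{-2}\cdot nk\cdot\rho^2n)$. ∎

## 4.4. The Decrease in Deviance.

We prove Theorem 2. Here $\alpha=0$ and $\rho=1/k$. The partial likelihood ignores additive constants, so we apply Lemma 3 to $e=\tilde\xi+\tilde\zeta$. For this vector, $\mathcal L_n(e)=p\sum e_j^2$.

The increments of $e$ are $O_*(k^{-3/2})$, and Lemma 2 gives $\max|\zeta_j|=O_p(\sigma n^{-1/2})$. Hence
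$$|||e|||^2=O_p(m+\sigma^2),\qquad \max|e_j|=O_p(\theta+\sigma n^{-1/2})=o_p(1).$$
The errors in Lemma 3 are thus
$$o_p(\sqrt m+\sigma+\sigma^2)+O_p(n^{1/20}\sigma+\sigma^2/\sqrt m).$$

We check that this is $o_p(\sqrt m+\sigma^2)$.

- If $k\le n^{3/5}$, then $\sigma\ge n^{1/10}$. Otherwise $\sigma\le n^{-1/10}\sqrt m$. In both cases $n^{1/20}\sigma=o(\sqrt m+\sigma^2)$.
- If $m\ge n^{1/4}$, then $\sigma^2/\sqrt m=o(\sigma^2)$. Otherwise $\sigma^2=m^3/n\to0$.

Both $\sum M_j$ and $\sum\xi_j$ are $O_p(n^{1/2})$. Together with Lemma 4 this shows that $\sum\tilde\zeta_jM_j$ and $\sum\tilde\zeta_j\tilde\xi_j$ are $O_p(\sigma)$. We conclude that
$$\Delta=p^{-1}M^t(2\tilde S-\tilde S^t\tilde S)M-p\sum_j\tilde\zeta_j^{\,2}+o_p(\sqrt m+\sigma^2).\tag{4.7}$$
The middle term is $O_p(\sigma^2)$, and $\sigma^2/\sqrt m=(n^3/k^5)^{1/2}$. This proves (a).

Now let $m\to\infty$. Removing the tildes from the quadratic form changes it by $O_p(1)$, and leaves
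$$X=\sum_j(2\xi_jM_j-p\xi_j^2)=p^{-1}M^tAM,\qquad A=S+S^t-S^tS .$$
By (3.8), $A$ has entries $O(1/k)$ and vanishes for $|j-l|\ge 2k$. Except in $O(k)$ rows,
$$A_{jl}=k^{-1}(2K-K*K)\big((j-l)/k\big)+O(k^{-2}).$$
Therefore
$$EX=\tfrac95m+O(1+m/k),\qquad\operatorname{Var}X=2\sum_{j\ne l}A_{jl}^2+O\Big(\sum_jA_{jj}^2\Big)\sim2\kappa m .$$
The error in the mean is $o(\sqrt m+\sigma^2)$, since $m/k\le\sigma$.

By (F2), the block sums of $X$ have bounded fourth moments. By (F3) and the Cramér–Wold device, $X$ and any finite set of values of $JQ$ are jointly asymptotically normal after scaling, provided their correlations converge.

These correlations tend to zero. The diagonal terms of $X$ are orthogonal to every degenerate term. Each off-diagonal term $M_jM_l$ is symmetric in its two observations, while the leading term of (3.10) is antisymmetric.

Hence the limit $Z$ of $(X-EX)/(2\kappa m)^{1/2}$ is independent of the Brownian motion in Lemma 2. By that lemma, $\sigma^{-2}\sum\tilde\zeta_j^{\,2}\Rightarrow vV$ jointly with $Z$. Dividing the remainder of (4.7) between $Z_n$ and $V_n$ gives (b).

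Part (c) follows from (b) by passing to subsequences along which $\sigma^2/\sqrt m=(n^3/k^5)^{1/2}$, or $\sigma^2/m=n/k^2$, converges in $[0,\infty]$. We use only that $pv>0$ and that $V>0$ almost surely. ∎

## 4.5. AIC for Span Selection.

We prove Theorem 3. Now $m\sim n^{1/5}/c$, $nh^4\sim c^4n^{1/5}$ and $\rho=O(hk^{-1/2})$. Take $e=\alpha+\xi+\zeta$, which differs from $\hat s-s$ by a constant.

By Lemma 1(d), $\alpha_j=O(h^2)$, with increments $O(h^2/k)$. Apart from $O(k)$ indices at the ends, $\alpha_j$ equals a constant plus $h^2b(x_j)+o(h^2)$. So
$$\mathcal L_n(\alpha)=nh^4\{\mathcal B+o(1)\}.$$
Lemmas 2 and 4 give $\sum\zeta_j^2=O_p(1)$ and $\sum\zeta_jM_j=O_p(1)$. Hence $|||e|||^2=O_p(m)$ and $\max|e_j|=o_p(1)$.

The sum $\sum\alpha_jM_j$, and the cross term of $\alpha$ and $\xi$ in $\mathcal L_n$, are linear in the $M_j$ with coefficients $O(h^2)$. Both are therefore $O_p(\sqrt m)$. Next,
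$$\mathcal L_n(\xi)=\sum_jp(x_j)\xi_j^2-\int\frac{\{\sum_jf(t|x_j)\xi_j\}^2}{\sum_jf(t|x_j)}\,d\Lambda_0(t),$$
and the integral has expectation $O(1)$.

By (3.8), the sums $\sum p(x_j)\xi_j^2$ and $\sum\xi_jM_j$ have variances $O(m)$. Their means are asymptotic to $m\int K^2=\frac65m$ and $mK(0)=\frac32m$ respectively. Thus
$$\mathcal L_n(e)=nh^4\mathcal B+\tfrac65m+o_p(m),\qquad 2\sum_je_jM_j=3m+o_p(m).$$
The first relation is (4.2). Lemma 3 and $\operatorname{trace}(P)=m+O(1)$ then give (4.3). ∎

## 4.6. Some Remarks.

- For running lines, $\operatorname{trace}(P^tP)=\operatorname{trace}(P)$, so one number serves every purpose. For the Cox smooth there are three. The variance is governed by $\frac65\,n/k$, the Akaike penalty by $\frac32\,n/k$, and the null decrease in deviance by $\frac95\,n/k$.

- The error in the trace formula does not cancel between spans. Over a fixed finite grid of values of $c$, the usual AIC selects a minimizer of $\mathcal Bc^4+1/(5c)$ with probability tending to one. When $\mathcal B>0$, the limiting loss at the unrestricted minimizer of this curve exceeds the best value by the factor $(6^{-4/5}+4\cdot6^{1/5})/5\approx1.19$.

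- For $n^{3/5}\ll k\ll n$, Theorem 2 justifies referring $9\Delta/(5\kappa)\approx1.06\,\Delta$ to a chi-squared law with $81m/(25\kappa)\approx1.90\,n/k$ degrees of freedom. This calibration does not depend on the baseline hazard or the censoring law. At $k\asymp n^{3/5}$ both enter the limit through $pv$.

- Under the null model the pairs $(Y_j,\delta_j)$ are i.i.d. Theorem 2 therefore applies to any untied covariate that is replaced by its ranks before smoothing.

- The theorems concern limit laws and not $E\Delta$ itself. Without the convention of Section 2.2, some local slope is infinite with positive probability, and that expectation is not defined.

# Chapter 5. Closing Remarks

Integrating local slopes makes the relative risk smooth a different smoother from those used in the exponential family. Its first order effect can be corrected from the design alone, by using $\tilde S$ in place of $P$. Its second order effect appears even on a perfectly regular design, and it sets lower limits on the span.

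Two extensions remain unproved. When the only censoring is the end of the study, $v$ grows linearly in $\Lambda_0(\tau)$. This suggests that unlimited follow-up adds a logarithmic factor to the variance of the drift. Irregular spacing should add a second source of drift, since the linear parts of the slopes then no longer telescope exactly.
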